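# How large must an overfitted network be to generalize robustly? – Quasi-polynomial size and sharp sample complexity in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing constructions of deep neural networks (DNNs) that overfit in adversarial training and still generalize have size exponential in the dimension $d$, unless the target function is very smooth. We show that against an $\ell_\infty$ adversary of fixed radius, a bound $D$ on the input density is enough to avoid this, and that the remaining cost is quasi-polynomial. Nothing is assumed about the labels. Our results are as follows. i) The optimal robust error over all classifiers is attained within $\varepsilon$, at the same attack radius, by a ReLU network with $\exp(O(\log^6(D/\varepsilon)))$ parameters in every dimension. Size $\exp(\Omega(\log^2(D/\varepsilon)))$ is necessary. ii) In high dimension, the minimax sample complexity is $\exp(\Theta(\log^2(D/\varepsilon)))\cdot\log d$. iii) Networks with zero adversarial training error attain this sample complexity, with $O(n\log(Dn))$ additional parameters for $n$ samples. All three statements also hold for regression.

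## 1 Introduction

Adversarial training [19] defends a network against small perturbations of its input by solving

$$\min_{f}\ \frac1n\sum_{i=1}^n\ \sup_{x'\in\mathbb B(x_i)}\operatorname{loss}(f(x'),y_i),\tag{1.1}$$

where $\mathbb B(x)=\{x'\in[0,1]^d:\|x'-x\|_\infty\le\delta\}$. Large networks drive this objective close to zero while their robust test error stays high [25].

Li, Jin, Zhong, Hopcroft and Wang [18] proposed that the cause is a lack of expressive power. They showed that even well-separated classes can require $\exp(\Omega(d))$ parameters for robust classification. Shi, Liu, Cao and Suykens [27] then asked whether overfitted networks can generalize with a reasonable number of parameters. They assumed a bounded input density, separated classes, and an $\alpha$-Hölder conditional probability that stays $\zeta$ away from $1/2$. They constructed good global minima of (1.1) with $O(\zeta^{-d/\alpha}\log\frac1\zeta+n)$ parameters, where the hidden constant depends on $d$. This bound is exponential in $d$ for any fixed smoothness, and the classifier is built from the unknown distribution. The following question therefore remains:

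> *How many parameters and how many samples does robust generalization need in high dimension, if nothing is assumed about the target function?*

We keep only the first assumption of [27], that the input density is at most $D$. For the standard risk this assumption gives no bound at all, since the Bayes rule can be any measurable set. For the robust risk with a fixed radius $\delta$, we prove the following.

- **Network size.** Excess robust error $\varepsilon$ is achieved with $\exp(O(\log^6(D/\varepsilon)))$ parameters, whatever the dimension. No bound polynomial in $D/\varepsilon$ is possible.
- **Sample size.** The minimax sample complexity is $\exp(\Theta(\log^2(D/\varepsilon)))\log d$. For fixed $D$, the minimax rate is thus $\exp(-\Theta(\sqrt{\log n}))$ in all dimensions from order $\sqrt{\log n}$ to $e^{\sqrt n}$. For fixed $\varepsilon$, the sample complexity is subexponential in $d$ exactly when $\log D=o(\sqrt d)$.
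- **Overfitting.** Global minima of (1.1) with zero training loss, built from the data alone, achieve this sample complexity for both classification and regression.

The proof has three main steps. A transport inequality shows that the adversary can confuse the two classes while moving only a few coordinates far. It follows that the robust regions of a nearly optimal classifier can be chosen to have short local certificates, and hence sparse descriptions. Finally, a recursive majority vote over random restrictions turns these regions into a small network that is correct on whole attack balls.

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 state the results for classification and regression, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Work

The closest works on network size are [18, 27]. The exponential lower bound of [18] places no bound on the density, so it is consistent with our results. We borrow the teacher–student step of [27] and the VC-dimension argument of [18]. Nonparametric rates under attack have been studied under smoothness or boundary conditions; see [23] for interpolating regression estimators and [31] for classification. Robust PAC learning competes with a given hypothesis class [16, 21], and algorithms for agnostic robust learning are studied in [17]. Here the competitor is the best of all measurable predictors.

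Austin [2], in analogy with Friedgut's theorem [10], proved that $\ell_\infty$-Lipschitz functions on the cube are close to *juntas*, that is, functions of boundedly many coordinates. He observed that separated sets are therefore almost contained in juntas with a slightly smaller separation. The qualitative independence of the dimension goes back to this observation. His proof gives a number of coordinates exponential in a power of $1/\varepsilon$, so a lookup table on them has doubly exponential size. For powers of a fixed finite graph, Dinur, Friedgut and Regev [8] approximate independent sets by almost independent juntas. Friedgut and Regev [11] obtain exactly independent juntas with a tower-type bound. We keep the exact radius, determine the order of the logarithm of the number of coordinates, and bound the size of the network itself.

Several tools come from elsewhere. The link between robust risk and optimal transport is due to [3, 24], and maximal matchings are used as in [11]. Our transport lemma adapts McCann's displacement convexity [20] and is a constrained relative of Talagrand's inequality [29]. The passage from Fourier tails to sparsity follows Tal [28]. Recursive majority was used by Gopalan et al. [15] to correct functions of low worst-case sensitivity, and random amplifying formulas go back to Valiant [30]. Our analysis of the vote is guided by the relation between majority voting and the Allen–Cahn equation [7, 9].

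## 3 Problem settings and common assumptions

**Learning framework.** The sample $(x_i,y_i)_{i=1}^n$ is drawn i.i.d. from a Borel probability measure $\rho$ on $[0,1]^d\times Y$. We take $Y=\{-1,1\}$ for classification and $Y=[-1,1]$ for regression. Throughout, $0<\delta\le1/8$, and attacks may leave the support of the data. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Model formulation of DNNs.** A network is a fully connected feedforward ReLU network. Its *size* is its number of non-zero parameters. It *reads* the input coordinates on which it has a non-zero weight.

**Assumption 1 (bounded density).** The marginal $\rho_X$ has a Lebesgue density bounded by $D\ge1$.

**Remark 1.** In the notation of [27], this says $\|J_\rho\|\le D$. We need no lower bound on the density, and no smoothness, separation or noise condition.

## 4 Main Results for Classification

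### 4.1 Problem settings and notations

A classifier is a Borel map $f:[0,1]^d\to\{-1,1\}$. A real function is identified with its sign, with $\operatorname{sgn}0=1$. The robust error and its optimal value are

$$\mathcal R^\delta(f)=\rho\{(x,y):f(x')\ne y\text{ for some }x'\in\mathbb B(x)\},\qquad \mathcal R^\delta_*=\inf_f\mathcal R^\delta(f).$$

These events are measurable for the completion of $\rho$.

Call $A,B\subset[0,1]^d$ *separated* if $\|x-y\|_\infty>2\delta$ for all $x\in A$ and $y\in B$. A function $g$ *robustly classifies $(A,B)$ outside $E$* if $g\equiv1$ on $\mathbb B(x)$ for all $x\in A\setminus E$, and $g\equiv0$ on $\mathbb B(x)$ for all $x\in B\setminus E$.

### 4.2 Generalization analysis of adversarial training global minima

We first reduce the problem to geometry.

**Proposition 1.** *For a classifier $f$, let $A$ and $B$ be the sets of $x$ such that $f\equiv1$, respectively $f\equiv-1$, on $\mathbb B(x)$. Then $A$ and $B$ are separated. If $g$ robustly classifies them outside $E$, then under Assumption 1,*

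$$\mathcal R^\delta(2g-1)\le\mathcal R^\delta(f)+D\operatorname{vol}(E).$$

*Proof.* If $\|x-y\|_\infty\le2\delta$, the midpoint of $x$ and $y$ lies in both attack balls. This gives the separation. Outside $E$, the classifier $2g-1$ is robustly correct wherever $f$ is. ∎

The next theorem is the main step.

**Theorem 1 (small networks for all separated sets).** *Let $0<\eta<1/2$ and $H=\log\frac1{\eta\delta}$. For every $d$ there is a family $\mathcal G_\eta$ of networks $[0,1]^d\to[0,1]$ with the following properties.*

1. *Each member has size at most $\exp(C\delta^{-13}H^6)$ and reads at most $\exp(C\delta^{-4}H^2)$ coordinates.*
2. *$\log|\mathcal G_\eta|\le\exp(C\delta^{-4}H^2)\log(2d)$.*
3. *Every separated pair is robustly classified by some member outside a set of volume at most $30\eta$.*

For $0<\varepsilon<1/2$, put

$$L=\log\frac{D}{\varepsilon\delta},\qquad K=\exp(C\delta^{-4}L^2),\qquad N=\exp(C\delta^{-13}L^6).$$

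**Theorem 2 (upper bound).** *The following hold for every $d$ and every $\rho$ satisfying Assumption 1.*

1. *Some network of size at most $N$, reading at most $K$ coordinates, has robust error at most $\mathcal R^\delta_*+\varepsilon$.*
2. *If $n\ge K\log(2d)$, there is a learning rule, depending only on $d,\delta,D,\varepsilon$, that returns a network $\hat f$ of size at most $N$ with $\mathbb E\,\mathcal R^\delta(\hat f)\le\mathcal R^\delta_*+\varepsilon$.*
3. *Suppose also that $d\ge3\log(Dn^3)$. Then there are learned networks $\hat f_\gamma$, one for each $0<\gamma\le\delta/2$, with the same error bound and size at most $N+Cn\log(Dn)$. With probability at least $1-1/n$, all of them have zero adversarial hinge loss on the sample, and so are global minima of (1.1).*

**Remark 2.** For $n\ge N$, the overfitted networks have size $O(n\log(Dn))$ with an absolute constant. Part 3 allows sample sizes exponential in $d$. If $\mathcal R^\delta_*$ equals the standard Bayes error, as it does for separated classes, then the standard excess error is also at most $\varepsilon$.

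The quantity $L^2$ in the exponent is necessary.

**Theorem 3 (lower bound).** *Let $D\ge4$, $\varepsilon\le1/100$, $\varepsilon/D\le\delta^C$ and $d\ge C\delta^{-2}L$. Put $K_0=\exp(c\delta^{-2}L^2)$. There is a family of distributions satisfying Assumption 1, all with $\mathcal R^\delta_*=0$, such that:*

1. *for some member, every network with robust error at most $\varepsilon$ has size at least $K_0$;*
2. *for some member, every classifier with robust error at most $\varepsilon$ depends on at least $\min\{K_0,d/8\}$ coordinates;*
3. *every learning rule using at most $K_0\log d$ samples has expected robust error greater than $\varepsilon$ on some member.*

**Remark 3.** Fix $\delta$. In the range of Theorem 3, the two theorems give the minimax sample complexity

$$\exp\!\big(\Theta(\log^2(D/\varepsilon))\big)\cdot\log d .$$

This has three consequences.

1) For fixed $D\ge4$ and $C\delta^{-1}\sqrt{\log n}\le d\le e^{\sqrt n}$, the minimax excess robust error is $\exp(-\Theta(\sqrt{\log n}))$. Overfitted networks achieve it when $d\ge3\log(Dn^3)$.

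2) For fixed $\varepsilon\le1/100$, the sample complexity is polynomial in $d$ exactly when $\log D=O(\sqrt{\log d})$. It is subexponential in $d$ exactly when $\log D=o(\sqrt d)$.

3) If $D/\varepsilon$ is polynomial in $d$, networks of size quasi-polynomial in $d$ suffice.

## 5 Main Results on Regression Tasks

For the least squares loss, define

$$\mathcal E^\delta(f)=\int\sup_{x'\in\mathbb B(x)}(f(x')-y)^2\,d\rho,\qquad \mathcal E^\delta_*=\inf_{f\text{ Borel}}\mathcal E^\delta(f).$$

**Theorem 4.** *Theorems 2 and 3 hold with $\mathcal E^\delta$ in place of $\mathcal R^\delta$ and the least squares loss in place of the hinge loss.*

**Remark 4.** The bound in [27] on the excess adversarial error contains a term of order $\sqrt d\,\delta$ and requires a smooth regression function. Theorem 4 gives arbitrarily small excess error at a fixed radius, for any regression function.

## 6 Conclusion

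Under a density bound, robust generalization against $\ell_\infty$ attacks needs neither smoothness nor exponentially large networks, and it is compatible with zero adversarial training error. The cost is quasi-polynomial in $D/\varepsilon$.

The results have limits. The power of $\log(D/\varepsilon)$ is sharp for the number of samples and of coordinates, but for the network size we only place it between $2$ and $6$. The powers of $\delta$ do not match, and the bounds are far too large to be used numerically at practical radii. Data close to a low-dimensional set have very large $D$. Finally, we make no claim that these networks can be found efficiently.

# Appendix

## A Proof of Main Results in Section 4

### A.1 Proof of Theorem 1

We use three known results.

**Fact 1 (optimal maps; [12], [1, Sections 5.5 and 6.2]).** Let $h$ be smooth with positive definite Hessian, and let $U,V$ be compact sets of equal positive volume. The optimal coupling of the Lebesgue measures on $U$ and $V$ for the cost $h(x-y)$ is given by a map $T$. On a subset of $U$ of full measure:

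- $h(x-Tx)+h(x'-Tx')\le h(x-Tx')+h(x'-Tx)$;
- $T$ is approximately differentiable and $\det\nabla T=1$;
- $\nabla^2h(x-Tx)\,\nabla T(x)$ is symmetric positive semidefinite.

The last matrix equals $\nabla^2h(x-Tx)-\nabla^2u(x)$, where $u$ is the semiconcave Kantorovich potential. The change of variables formula holds for injective approximately differentiable maps with non-zero Jacobian.

**Fact 2 (Mansour; see [22, Section 4.4]).** A DNF of width at most $w$ on $\{0,1\}^d$ has Fourier weight at most $\omega$ above degree $Cw\log(2/\omega)$, for $0<\omega<1$.

**Fact 3 (Markov's polynomial inequality; see [5]).** If a polynomial $p$ of degree at most $m$ maps $[0,1]$ into $[a,b]$, then $|p'|\le m^2(b-a)$ on $[0,1]$.

#### A transport inequality

**Lemma 1.** *Let $U,V\subset[0,1]^d$ be compact sets of equal positive volume, and let $s>0$. Suppose their Lebesgue measures have a coupling supported on $\{\|x-y\|_\infty\le s\}$. Then they have such a coupling $\Pi$ for which*

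*(a) for each $t\in[0,1]$, the image of $\Pi$ under $(1-t)x+ty$ has density at most $1$;*

*(b) $\int\exp(\frac\pi4\|x-y\|_2^2)\,d\Pi\le1$.*

*Proof.* For an integer $p\ge1$, let $T$ be the map of Fact 1 for $h(z)=\sum_i\big(z_i^2+(z_i/s)^{2p}\big)$. The Hessian of $h$ is diagonal, so $\nabla T$ is a positive diagonal matrix times a positive semidefinite one. Hence $G\nabla T$ has positive real eigenvalues for every positive diagonal $G$.

Let $b:(0,1)^2\to(0,1)$ be smooth with positive partial derivatives, and put $M(x)=(b(x_i,(Tx)_i))_{i\le d}$. We claim that $M$ is injective on a set of full measure. Suppose $M(x)=M(x')$ with $x\ne x'$, and write $y=Tx$, $y'=Tx'$. In each coordinate, either $(x_i,y_i)=(x_i',y_i')$ or $(x_i-x_i')(y_i-y_i')<0$. By strict convexity in each coordinate, exchanging $y$ and $y'$ strictly lowers the cost. This contradicts Fact 1.

First take $b(x,y)=(1-t)x+ty$ with $0<t<1$. If $\sigma_j$ are the eigenvalues of $\nabla T$, then

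$$\det\nabla M=\prod_j(1-t+t\sigma_j)\ge\prod_j\sigma_j^t=1 .$$

This proves (a) for the coupling given by $T$. The cases $t=0,1$ are trivial.

For general $b$ we have $\nabla M=G_1+G_2\nabla T$, where the diagonal matrices $G_1,G_2$ hold the two partial derivatives of $b$. Applying $1+\sigma\ge2\sqrt\sigma$ to the eigenvalues of $G_1^{-1}G_2\nabla T$ gives

$$\det\nabla M\ge\prod_i2\sqrt{\partial_1b\,\partial_2b}\,\big(x_i,(Tx)_i\big).$$

Let $\Phi$ be the standard Gaussian distribution function, and define $b(\Phi(\xi),\Phi(\xi'))=\Phi(\frac{\xi+\xi'}2)$. For $x=\Phi(\xi)$ and $y=\Phi(\xi')$,

$$2\sqrt{\partial_1b\,\partial_2b}=\frac{\Phi'(\frac{\xi+\xi'}2)}{\sqrt{\Phi'(\xi)\Phi'(\xi')}}=e^{(\xi-\xi')^2/8}\ge e^{\pi(x-y)^2/4}.$$

Since $M$ is injective with values in the unit cube, $\int_U\det\nabla M\le1$. This proves (b) for the coupling given by $T$.

By hypothesis, the optimal costs are at most $d(s^2+1)$ for all $p$. So any weak limit point of these couplings as $p\to\infty$ is supported on $\{\|x-y\|_\infty\le s\}$. Both (a) and (b) pass to the limit. ∎

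#### Rounding and regularization

Put

$$\ell=\lceil7/(\eta\delta)\rceil,\qquad r=\lceil\delta\ell\rceil+1,\qquad r'=\lfloor r/2\rfloor .$$

Then $\delta\ell+1\le r\le\delta\ell+2\le\ell$ and $r'\ge\delta\ell/2$. We identify $a\in[\ell]^d$ with the cell $\prod_i[\frac{a_i-1}\ell,\frac{a_i}\ell]$. Let $\mu$ be the uniform probability measure on the grid; norms and inner products of functions refer to $\mu$.

Two grid sets are *apart* if all $\ell_\infty$ distances between them exceed $2r$. Replacing $(A,B)$ by $(A',B')$ has *loss* $\mu(A\setminus A')+\mu(B\setminus B')$.

Given two grid sets, consider the bipartite graph that joins their points at distance at most $2r$, and take a maximal matching. Deleting the matched points from their respective sides leaves the sets apart. Let $U,V$ be the unions of the matched cells on the two sides, and call their common volume $v$ the *mass* of the matching. If $v>0$, translating each cell onto its partner shows that Lemma 1 applies with $s=2r/\ell$.

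**Lemma 2.** *Let $A_0,B_0$ be the sets of cells that meet two separated sets. They can be replaced, with loss at most $\eta$, by sets that are apart.*

*Proof.* Take a maximal matching, and assume $v>0$. In the $\ell_\infty$ distance, $\operatorname{dist}(U,V)\ge2\delta-2/\ell\ge s-6/\ell$. For $(x,y)$ in the support of $\Pi$, the triangle inequality gives

$$ts-6/\ell\le\operatorname{dist}\big((1-t)x+ty,\,U\big)\le ts .$$

For $t=7j/(2r)$ with $j=0,\dots,\lfloor2r/7\rfloor$, these intervals are disjoint. By Lemma 1(a), each corresponding subset of the cube has volume at least $v$. Thus $v\le7/(2r)\le\eta/2$, and we delete the matched cells. ∎

Let $A\subset[\ell]^d$ and $x\notin A$. A set $S\subset[d]$ is a *certificate* for $x$ if no $x'\in A$ satisfies both $x'_S=x_S$ and $\|x'-x\|_\infty\le r'$. Let $\kappa_A(x)$ be the least size of a certificate. We call $A$ *regular* if

$$\mu\{x\notin A:\kappa_A(x)>w\}\le\frac4\eta e^{-\delta^2w/2}\qquad\text{for all }w\ge0.\tag{A.1}$$

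Adding dummy coordinates preserves regularity.

**Lemma 3.** *Sets $A_0,B_0$ that are apart can be replaced, with loss at most $\eta$, by regular sets that are apart.*

*Proof.* Among all pairs that are apart, let $(A,B)$ maximize

$$\mu(A\cap A_0)+\mu(B\cap B_0)+\eta\big(\mu(A)+\mu(B)\big).$$

Since $\mu(A)+\mu(B)\le1$, comparison with $(A_0,B_0)$ shows that the loss is at most $\eta$.

Fix $w$. Put $A^w=A\cup\{x\notin A:\kappa_A(x)>w\}$, and define $B^w$ likewise. Suppose that $a\in A^w$, $b\in B^w$ and $\|a-b\|_\infty\le2r$. We claim that $S=\{i:|a_i-b_i|>r\}$ has more than $w$ elements. Otherwise there are $a'\in A$ and $b'\in B$ that agree on $S$ with $a$ and $b$ respectively, and lie within $r'$ of them. Since $r+2r'\le2r$, this gives $\|a'-b'\|_\infty\le2r$, a contradiction.

Take a maximal matching between $A^w$ and $B^w$, of mass $v$. If $v>0$, take $\Pi$ from Lemma 1. Almost every pair $(x,y)$ lies in the interiors of cells $a\in A^w$ and $b\in B^w$ with $\|a-b\|_\infty\le2r$. By the claim, more than $w$ coordinates have $|x_i-y_i|\ge r/\ell\ge\delta$. Lemma 1(b) gives $v\le e^{-\delta^2w/2}$.

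Deleting the matched points from $(A^w,B^w)$ gives a competitor in the maximization. Therefore

$$\eta\big(\mu(A^w\setminus A)+\mu(B^w\setminus B)\big)\le2(1+\eta)v .$$

This proves (A.1) for both sets and every $w$. ∎

#### Regular sets have sparse descriptions

Let $P$ be the following symmetric Markov kernel on $[\ell]$. With probability $1/2$ it stays put. Otherwise it takes a uniform step in $\{-r',\dots,r'\}$, reflected at $1/2$ and $\ell+1/2$. It has the orthonormal eigenbasis $\chi_0=1$ and $\chi_j(a)=\sqrt2\cos(\pi j(a-\frac12)/\ell)$ for $1\le j<\ell$. The eigenvalues satisfy

$$0\le\beta_j\le1-\delta^2/16\qquad(j\ge1).\tag{A.2}$$

Indeed, with $\vartheta=\pi j/\ell$, the number $2\beta_j-1$ is the average of $\cos(u\vartheta)$ over $|u|\le r'$. If $r'\vartheta\le\pi$, the bound $1-\cos y\ge2y^2/\pi^2$ shows that this average is at most $1-\frac23(r'/\ell)^2$. Otherwise it is at most $1/((2r'+1)\sin(\vartheta/2))\le1/2$.

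We expand $1_A=\sum_\chi\hat A(\chi)\chi$ in the product basis. The *support* of $\chi$ is the set of its non-constant factors, and its *degree* $|\chi|$ is their number. We write $E_i$ for averaging over coordinate $i$.

**Lemma 4.** *If $A$ is regular, then $\sum_{|\chi|>m}\hat A(\chi)^2\le\frac{20}\eta\exp(-c\delta^2\sqrt m)$ for all $m\ge0$.*

*Proof.* Independently for each $i$, draw $x_i^0$ uniformly and $x_i^1$ from $P(x_i^0,\cdot)$. For $\sigma\in\{0,1\}^d$, put $x^\sigma=(x_i^{\sigma_i})_i$ and $h(\sigma)=1_A(x^\sigma)$. Each $x^\sigma$ is uniform, and any two are within distance $r'$.

Fix $w\ge\delta^{-2}$ and put $\omega=e^{-\delta^2w/2}$. If $x^\sigma\notin A$ has certificate $S$, then $h$ vanishes on the subcube that agrees with $\sigma$ on $S$. The subcubes with $|S|\le w$ form a DNF of width at most $w$. By (A.1), it differs from $1-h$ on an expected fraction at most $4\omega/\eta$ of the cube. By Fact 2, the expected Fourier weight of $h$ above degree $m_0=C\delta^2w^2$ is at most $2\omega+8\omega/\eta\le10\omega/\eta$.

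Let $\sigma$ be uniform, and obtain $\sigma'$ by flipping each bit with probability $(1-t)/2$. Then $(x^\sigma,x^{\sigma'})$ follows the kernel $\frac{1+t}2I+\frac{1-t}2P$ in each coordinate. Computing $\mathbb E\,h(\sigma)h(\sigma')$ in two ways gives

$$\mathbb E\sum_S\hat h(S)^2t^{|S|}=\sum_\chi\hat A(\chi)^2\prod_i(1-\theta_i+\theta_it),$$

where $\theta_i=(1-\beta_j)/2$ if the $i$-th factor of $\chi$ is $\chi_j$.

The product is the generating function of a sum of independent Bernoulli variables. By (A.2), its mean is at least $\delta^2|\chi|/32$. If this is at least $2m_0+8$, Chebyshev's inequality shows that the sum exceeds $m_0$ with probability at least $1/2$. That is the case when $|\chi|>C'w^2$, for a suitable absolute $C'$. Hence these $\chi$ have total weight at most $20\omega/\eta$. This proves the lemma for $m\ge C'\delta^{-4}$. For smaller $m$ it is trivial. ∎

Put

$$w_1=2\delta^{-2}\log(4/\eta^2),\qquad\tau=\tfrac12\,4^{-w_1}\eta^2,\qquad m_1=\lceil64\delta^{-2}\log(1/\tau)\rceil\le C\delta^{-4}H .$$

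**Lemma 5.** *If $A'$ is regular and $\sum_{|\chi|\le m_1}(\hat A(\chi)-\hat A'(\chi))^2\le\tau^2$, then $\mu(A\setminus A')\le2\eta$.*

*Proof.* Let $Z=\{x\in A\setminus A':\kappa_{A'}(x)\le w_1\}$. By (A.1), it suffices to show that $\mu(Z)\le\eta$. Let $R\subset[d]$ be a uniformly random subset. Let $Z_R$ be the set of points of $Z$ for which $R$ is a certificate with respect to $A'$. Then $\mathbb E\mu(Z_R)\ge2^{-w_1}\mu(Z)$.

Let $P_R$ apply $P$ to each coordinate outside $R$. By the definition of a certificate, $P_R1_{A'}=0$ on $Z_R$. Also, $P_R$ is a positive semidefinite Markov operator, so

$$\langle1_{Z_R},P_R1_A\rangle\ge\langle1_{Z_R},P_R1_{Z_R}\rangle\ge\mu(Z_R)^2 .$$

By (A.2), $\mathbb E\|P_R\chi\|_2^2\le(1-\delta^2/32)^{|\chi|}$. Splitting $1_A-1_{A'}$ at degree $m_1$, we get

$$4^{-w_1}\mu(Z)^2\le\mathbb E\|P_R(1_A-1_{A'})\|_2\le\tau+(1-\delta^2/32)^{m_1/2}\le2\tau .$$

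Hence $\mu(Z)\le\eta$. ∎

**Lemma 6.** *If $A$ is regular, then $\sum_{|\chi|\le m_1}|\hat A(\chi)|\le\Lambda:=\exp(C\delta^{-4}H^2)$.*

*Proof.* Put $f_S=\prod_{i\in S}(I-E_i)1_A$. Its values are multiples of $\ell^{-|S|}$, so $\|f_S\|_1\le\ell^{|S|}\|f_S\|_2^2$. At most $\ell^{|S|}$ basis functions have support $S$, and each satisfies

$$|\hat A(\chi)|=|\langle f_S,\chi\rangle|\le2^{|S|}\|f_S\|_1 .$$

Moreover, $\|f_S\|_2^2$ is the sum of $\hat A(\chi)^2$ over the $\chi$ whose support contains $S$. Therefore

$$\sum_{|\chi|\le m_1}|\hat A(\chi)|\le(2\ell^2)^{m_1}\sum_\chi\hat A(\chi)^2(1+|\chi|)^{m_1}\le\eta^{-1}(C\ell m_1/\delta^2)^{2m_1}.$$

The last step integrates the tail bound of Lemma 4, using $\int_0^\infty qu^{q-1}e^{-a\sqrt u}\,du=(2q)!/a^{2q}$. Finally, $\log(C\ell m_1/\delta^2)\le CH$. ∎

Define the *sketch* of a regular set by keeping its coefficients of degree at most $m_1$ and rounding them toward zero to multiples of $\theta=\tau^2/(4\Lambda)$. The squared rounding error is at most $\theta\Lambda=\tau^2/4$. By Lemma 5,

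$$\mu(A\setminus A')\le2\eta\quad\text{for regular sets }A,A'\text{ with the same sketch.}\tag{A.3}$$

A sketch is $\theta$ times a sum of at most $\Lambda/\theta$ signed basis functions. There are at most $(1+d\ell)^{m_1}$ basis functions to choose from. So a sketch involves at most $\exp(C\delta^{-4}H^2)$ coordinates, and

$$\log\#\{\text{sketches}\}\le\exp(C\delta^{-4}H^2)\log(2d).\tag{A.4}$$

**Lemma 7.** *Regular sets $A,B$ that are apart can be replaced, with loss at most $8\eta$, by sets that are apart and depend on a common set of at most $\exp(C\delta^{-4}H^2)$ coordinates.*

*Proof.* Let $J$ consist of the first coordinate and all coordinates in the two sketches. Write points as $(u,z)$ with $u\in[\ell]^J$, and let $p_A(u)=\Pr_z[(u,z)\in A]$.

In the space of triples $(u,z,z')$, the sets $\{(u,z)\in A\}$ and $\{(u,z')\in A\}$ are regular and have the same sketch. By (A.3), $\mathbb E\,p_A(1-p_A)\le2\eta$. Replacing $A$ by $\{p_A>1/2\}$ therefore loses $\mathbb E\,p_A1_{\{p_A\le1/2\}}\le4\eta$. Do the same for $B$.

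If $p_A(u)>1/2$ and $p_B(u')>1/2$, some $z$ has $(u,z)\in A$ and $(u',z)\in B$. Hence $\|u-u'\|_\infty>2r$. ∎

#### From regular sets to small networks

A table on the $k$ remaining coordinates would have $\ell^k$ entries. A sparse approximation on typical inputs is not enough either, because the adversary can choose atypical ones. The next lemma overcomes both problems.

**Lemma 8.** *Let $A,B\subset[\ell]^k$ be regular and apart. Some network $[0,1]^k\to[0,1]$ of size at most $(k\ell)^{C\delta^{-9}H^4}$ robustly classifies the two unions of cells outside a set of volume at most $12\eta$.*

*Proof.* Write $x^{i\to z}$ for $x$ with coordinate $i$ set to $z$. Below, $z$ is uniform on $[\ell]$.

*Step 1: sensitivity.* For $x\in A$, put $s(x)=\sum_i\Pr_z[x^{i\to z}\notin A]$. Let $a_j$ be the part of $1_A$ of degree $j$, and let $e(x)=\sum_{j>m}j|a_j(x)|$. By Lemma 4, we can choose $m=\lceil C\delta^{-4}H^2\rceil$ so that

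$$\mathbb E\,e\le\sum_{j>m}j\|a_j\|_2\le\eta/18 .$$

The polynomial $t\mapsto\sum_jt^ja_j(x)$ equals $\prod_i(tI+(1-t)E_i)1_A(x)$. It maps $[0,1]$ into $[0,1]$, and its derivative at $1$ is $s(x)$. Its truncation to degree $m$ has values in $[-e(x),1+e(x)]$. By Fact 3,

$$s(x)\le m^2(1+2e(x))+e(x)\le m^2+3m^2e(x).\tag{A.5}$$

*Step 2: a barrier function.* Put $\lambda=256m^2/\delta$ and $u_*=\delta/8$. Define

$$\varphi(u)=u(1-u)(1-2u),\qquad W(u)=\int_0^u(\varphi+\delta\varphi_+),\qquad\Psi(t)=t-\delta t_+ .$$

The function $\Psi$ is concave and positively homogeneous, hence superadditive. Its slope is at least $1/2$, and $\Psi(W')\le\varphi$. We also have

$$W(u)-W(u_*)\ge\tfrac\delta{64}(u-u_*)\qquad(u_*\le u\le1).\tag{A.6}$$

Indeed, on $[u_*,1/4]$ we have $W'(u)\ge3u/8\ge\delta/64$. For $u\ge1/4$, the identity $\int_0^u\varphi=u^2(1-u)^2/2$ gives $W(u)\ge9\delta/512$, while $W(u_*)\le u_*^2\le\delta/512$.

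For a function $U$ on $A$, put $\Delta U(x)=\sum_i\mathbb E_z\big[1_A(x^{i\to z})(U(x^{i\to z})-U(x))\big]$. Let $U:A\to[u_*,1]$ minimize

$$\frac14\sum_i\mathbb E_{x,z}\Big[1_A(x)1_A(x^{i\to z})\big(U(x^{i\to z})-U(x)\big)^2\Big]+\mathbb E\Big[1_A\big(\lambda W(U)-2sU\big)\Big].$$

Wherever $U(x)<1$, the partial derivative in $U(x)$ is nonnegative. That is,

$$\Delta U(x)+2s(x)\le\lambda W'(U(x)).\tag{A.7}$$

Now compare $U$ with the constant $u_*$. By (A.6) and (A.5),

$$4m^2\,\mathbb E1_A(U-u_*)\le2\,\mathbb E1_As\,(U-u_*)\le2m^2\,\mathbb E1_A(U-u_*)+6m^2\,\mathbb Ee .$$

So $\mathbb E1_A(U-u_*)\le\eta/6$, and therefore

$$\mu\{x\in A:U(x)>1/4\}\le\eta.\tag{A.8}$$

Extend $U$ by the value $1$ outside $A$.

*Step 3: the gain from the attack radius.* For $u:[\ell]\to[0,1]$, let $\check u(z)=\min_{|z'-z|\le r}u(z')$. For $t\ge\min u$, we have

$$|\{\check u>t\}|\le\big(|\{u>t\}|-r\big)_+\le(1-\delta)\,|\{u>t\}| .$$

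Integrating in $t$ gives $\mathbb E\check u\le\mathbb Eu-\delta\,\mathbb E(u-\min u)$. Hence, for every $a\in[\ell]$,

$$\mathbb E\check u-u(a)\le\mathbb E_z\Psi\big(u(z)-u(a)\big).$$

Apply this to $U$ on each coordinate line through a point $x\in A$ with $U(x)<1$. The terms with $x^{i\to z}\notin A$ contribute at most $s(x)$ in total. Superadditivity and (A.7) then give

$$\sum_i\Big(\mathbb E_z\min_{|z'-z|\le r}U(x^{i\to z'})-U(x)\Big)\le\Psi(\Delta U(x))+s(x)\le\Psi\big(\Delta U(x)+2s(x)\big)\le\lambda\varphi(U(x)).\tag{A.9}$$

*Step 4: a random formula.* Let $Q(x)=\{y\in[\ell]^k:\|y-x\|_\infty\le r\}$, and let $F_0$ be the indicator of $\bigcup_{x\in A}Q(x)$. It equals $1$ on $Q(x)$ for $x\in A$, and $0$ on $Q(x)$ for $x\in B$. Regard $F_0$ as a formula with one leaf. Define the random formula $F_{j+1}$ as follows.

- With probability $\lambda/(k+\lambda)$, take the majority of three independent copies of $F_j$.
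- Otherwise, choose $i\in[k]$ and $z\in[\ell]$ uniformly. Take a copy of $F_j$, and fix variable $i$ to $z$ in every leaf where it is still free.

Let $Q=\prod_iQ_i$ be a box. A leaf *certifies* the value $b$ on $Q$ if it is identically $b$ there. A majority gate certifies $b$ if at least two of its children do. Let $q_j(Q)$ be the probability that $F_j$ does not certify $1$ on $Q$. Write $Q^{i\to z}$ for $Q$ with $Q_i$ replaced by $\{z\}$. Then

$$(k+\lambda)\,q_{j+1}(Q)=\sum_i\mathbb E_z\,q_j(Q^{i\to z})+\lambda\big(3q_j(Q)^2-2q_j(Q)^3\big).$$

We claim that $q_j(Q)\le U(x)$ whenever $Q\subset Q(x)$. This is trivial if $U(x)=1$, and it holds for $j=0$. For the induction step, let $U(x)<1$. Note that $Q^{i\to z}\subset Q(x^{i\to z'})$ whenever $|z'-z|\le r$. Also, $3u^2-2u^3=u-\varphi(u)$ is increasing on $[0,1]$. By the induction hypothesis and (A.9), the right side of the recursion is at most

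$$kU(x)+\lambda\varphi(U(x))+\lambda\big(U(x)-\varphi(U(x))\big)=(k+\lambda)U(x).$$

This proves the claim.

By (A.8), for all $x\in A$ outside a set of measure at most $\eta$, the formula $F_j$ certifies $1$ on $Q(x)$ with probability at least $3/4$. This holds for every $j$. The same argument applies to $B$ and the value $0$.

*Step 5: size.* A leaf with free variables $S$ is a table with $\ell^{|S|}$ entries. The expected number of leaves of $F_j$ in which all variables of a given set $S$ are free equals

$$\Big(\frac{3\lambda+k-|S|}{k+\lambda}\Big)^j\le\exp\big((2\lambda-|S|)t\big),\qquad t=\frac j{k+\lambda}.$$

Choose $j$ so that $\log(k\ell)\le t\le\log(k\ell)+1$. Summing over $S$ with weights $\ell^{|S|}$ bounds the expected total number of table entries by

$$\exp(2\lambda t)\big(1+\ell\exp(-t)\big)^k\le3(3k\ell)^{2\lambda}.$$

Put $\lceil\log_2(4H)\rceil$ further levels of majority gates on top of independent copies of $F_j$. Each level sends a failure probability $u$ to at most $3u^2$, so $1/4$ falls below $\eta$. The size grows by a factor at most $CH^2$. The expected measure of the uncertified points of $A\cup B$ is now at most $4\eta$. By Markov's inequality, some realization has uncertified measure at most $12\eta$ and at most $CH^2(3k\ell)^{2\lambda}$ table entries.

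*Step 6: the network.* Replace a leaf with free variables $S$ by

$$x\mapsto\max_b\big(1-\ell\operatorname{dist}_\infty(x_S,\text{cell }b)\big)_+,$$

where $b\in[\ell]^S$ ranges over the entries equal to $1$. Leaves with a constant table remain constant. Replace each majority gate by the median.

Let $x$ be within distance $\delta$ of a cell $a$. Then $x$ lies in a cell of $Q(a)$. Moreover, $x_S$ is at distance at least $r/\ell-\delta\ge1/\ell$ from every cell $b$ with $\|b-a_S\|_\infty>r$. So a leaf that certifies a value on $Q(a)$ takes exactly that value at $x$. By induction, so does every gate.

Maxima, minima and medians are computed exactly by ReLU units. The number of units is at most $Ck$ times the number of table entries. Arranging them in layers increases the size at most polynomially. Since $\lambda\le C\delta^{-9}H^4$, the lemma follows. ∎

*Proof of Theorem 1.* For each pair of sketches that arises from two regular sets that are apart, fix one such pair of sets as a representative. Apply Lemma 7 to it, which leaves $k\le\exp(C\delta^{-4}H^2)$ coordinates. Then apply Lemma 3 in $[\ell]^k$, followed by Lemma 8. Let $\mathcal G_\eta$ be the family of the resulting networks. Property 1 follows from $\log(k\ell)\le C\delta^{-4}H^2$, and property 2 from (A.4).

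Given a separated pair, apply Lemmas 2 and 3, and pass to the representative with the same sketches. By (A.3), this last replacement has loss at most $4\eta$. The representative's network therefore fails on volume at most $\eta+\eta+4\eta+8\eta+\eta+12\eta\le30\eta$. ∎

### A.2 Proof of Theorem 2

Take $\eta=\varepsilon/(240D)$, so that $H\le CL$, and let $\mathcal F=\{2g-1:g\in\mathcal G_\eta\}$. Apply Proposition 1 and Theorem 1 to a classifier with error at most $\mathcal R^\delta_*+\varepsilon/8$. This gives a member of $\mathcal F$ with excess error at most $\varepsilon/4$, which proves part 1.

Let $\hat f$ minimize the empirical robust error over $\mathcal F$. By Hoeffding's maximal inequality, its expected excess error is at most $\varepsilon/4+C\sqrt{\log(2|\mathcal F|)/n}$. This is at most $\varepsilon/2$ for $n\ge K\log(2d)$, which proves part 2.

For part 3, put $t=\lceil3\log(Dn^3)\rceil\le d$. Let $|x|_{(t)}$ be the maximum norm of the first $t$ coordinates of $x$. Define

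$$\psi_i(x)=\gamma^{-1}\big(|x-x_i|_{(t)}-\delta\big)_+,$$

$$\hat f_\gamma=\min\Big\{\max\big\{\hat f,\ \max_i(y_i-2\psi_i)\big\},\ \min_i(y_i+2\psi_i)\Big\}.$$

This function has values in $[-1,1]$. Computing the maxima and minima by binary trees gives size at most $C(N+nt)$. We absorb the factor in front of $N$ into its definition.

For any fixed $a$, Assumption 1 gives

$$\rho_X\{x:|x-a|_{(t)}<5\delta/2\}\le D(5\delta)^t\le D(5/8)^t\le n^{-3}.$$

So with probability at least $1-1/n$, all sample points are at mutual distance at least $2\delta+\gamma$ in $|\cdot|_{(t)}$, for every $\gamma\le\delta/2$. On $\mathbb B(x_i)$ we then have $\psi_i=0$ and $\psi_j\ge1$ for $j\ne i$. Hence $\hat f_\gamma=y_i$ on $\mathbb B(x_i)$, and the training loss is zero.

For any sample, a test point is at distance at least $2\delta+\gamma$ from all the $x_i$ with probability at least $1-n^{-2}$. All the $\psi_i$ are then at least $1$ on its attack ball, so $\hat f_\gamma=\hat f$ there. The robust error increases by at most $n^{-2}\le\varepsilon/8$. ∎

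### A.3 Proof of Theorem 3

*The boxes.* Let $L_0=\log(D/\varepsilon)$. The hypothesis $\varepsilon/D\le\delta^C$ gives $L\le2L_0$. Put

$$q=\lceil e^{L_0/4}\rceil,\qquad m=4\lfloor L_0/(400\delta^2)\rfloor .$$

Take equally spaced points $\frac14=t_1<\dots<t_{q-1}=\frac34-2\delta$. They cut $(0,1)$ into open intervals $b_1,\dots,b_q$. The points $t_j+2\delta$ cut it into open intervals $a_1,\dots,a_q$. If $j>j'$, every point of $a_j$ exceeds every point of $b_{j'}$ by more than $2\delta$. The increasing affine map from $a_j$ to $b_j$ moves points by at most $2\delta$.

Consider the words $z\in[q]^m$ in which each of the symbols $1$ and $q$ occurs exactly $m/4$ times. Put $A_z=\prod_ia_{z_i}$ and $B_z=\prod_ib_{z_i}$. The affine maps assign to each point of $A_z$ a *partner* in $B_z$ within distance $2\delta$. All these boxes have the same volume, and the total volume of the $A_z$ is

$$\frac{m!}{(\frac m4)!^2(\frac m2)!}\Big(\frac14\Big(\frac14+2\delta\Big)\Big)^{m/4}\Big(\frac12-2\delta\Big)^{m/2}\ge\frac{\big((1+8\delta)(1-4\delta)^2\big)^{m/4}}{(m+1)^2}\ge\frac{e^{-24\delta^2m}}{(m+1)^2}.$$

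The first inequality holds because the most likely outcome of a trinomial distribution has probability at least $(m+1)^{-2}$. The second uses $(1+8\delta)(1-4\delta)^2\ge1-48\delta^2\ge e^{-96\delta^2}$.

Let $\mathcal Z$ be a largest class of these words with a common value of $\sum_iz_i$, and let $V$ be the volume of $\bigcup_{z\in\mathcal Z}A_z$. Since $L_0\ge C\log(1/\delta)$,

$$|\mathcal Z|\ge\frac{(q-2)^{m/2}}{mq}\ge e^{c\delta^{-2}L^2},\qquad V\ge\frac{e^{-24\delta^2m}}{q(m+1)^3}\ge\frac{600\varepsilon}D .$$

For distinct $z,z'\in\mathcal Z$, some coordinate has $z_i>z_i'$. So $A_z$ and $B_{z'}$ are separated.

*The distributions.* Write an input as $(x_0,x,v)\in[0,1]\times[0,1]^m\times[0,1]^{d'}$, where $d'=d-m-1\ge d/2$. Put $p=\frac12-\delta\ge\frac38$. Each map $\iota:\mathcal Z\to[d']$ defines a distribution $\rho_\iota$. For each $z\in\mathcal Z$, spread mass $50\varepsilon/|\mathcal Z|$ uniformly on each of the following two pieces:

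- label $+1$ on $\{x_0<\frac14,\ x\in A_z,\ v_{\iota(z)}>\frac12+\delta\}$;
- label $-1$ on $\{x_0<\frac14,\ x\in B_z,\ v_{\iota(z)}<\frac12-\delta\}$.

Spread the remaining mass uniformly on $\{x_0>\frac34\}$ with label $+1$. The density is at most $\max\{4,200\varepsilon/(pV)\}\le D$. The two classes are separated and relatively open, so $\mathcal R_*^\delta=0$.

We use the following observation repeatedly. For fixed $(x_0,v)$, no classifier is robustly $+1$ at a point of $A_z$ and robustly $-1$ at its partner.

*Part 1.* Suppose that for every $\iota\in\{1,2\}^{\mathcal Z}$, some network $f_\iota$ of size at most $W$ has error at most $\varepsilon$. Draw uniformly a number $x_0<\frac14$, a relative position in $(0,1)^m$, and a vector $v$ with $v_1>\frac12+\delta$ and $v_2<\frac12-\delta$. The relative position determines a pair of partners in each $A_z\times B_z$. Let $w_z$ be their midpoint, completed by $(x_0,v)$.

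Robust correctness requires the sign of $f_\iota(w_z)$ to be $+1$ if $\iota(z)=1$, and $-1$ if $\iota(z)=2$. The relevant part of each piece has mass $50p\varepsilon/|\mathcal Z|\ge18\varepsilon/|\mathcal Z|$. So the expected fraction of wrong signs is at most $1/18$. By Markov's inequality and averaging, there is one draw for which at least half of the maps $\iota$ have at most $|\mathcal Z|/4$ wrong signs.

A Hamming ball of radius $|\mathcal Z|/4$ contains at most a fraction $e^{-|\mathcal Z|/8}$ of all sign patterns. Hence the networks realize at least $\frac12e^{|\mathcal Z|/8}$ patterns on the points $w_z$. By Sauer's lemma [26], their VC dimension as functions of $x$ is at least $c|\mathcal Z|$.

At most $W$ units affect the output of each network. With $(x_0,v)$ fixed, all of them embed in one architecture with $W+1$ ordered units, each connected to the $m$ inputs and to all earlier units. Its VC dimension is at most $C(W+m)^4$, by the bound of [14] that is quadratic in the number of parameters. Thus $W\ge c|\mathcal Z|^{1/4}-m\ge K_0$, if the constant in $K_0$ is small enough.

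*Part 2.* Let $\iota$ spread $\mathcal Z$ as evenly as possible over $[d']$. A classifier that depends on fewer than $\min\{|\mathcal Z|/2,d/8\}$ coordinates ignores $v_{\iota(z)}$ for at least half of the words $z$. By the observation above, it errs on at least half of the mass of each such pair of pieces. Its error is at least $25\varepsilon$.

*Part 3.* Choose $\iota$ uniformly at random, and let $n\le|\mathcal Z|(\log d)/100$. Fix $z$, and let $n_z$ be the number of samples in its two pieces. Given the sample, $\iota(z)$ is uniform on the set $I_z$ of indices consistent with it. Given $n_z$, each wrong index is consistent independently with probability $p^{n_z}$.

With probability at least $1/2$ we have $n_z\le(\log d)/50$, and then $p^{n_z}\ge d^{-1/50}$. Since $d$ exceeds a large constant, $|I_z|\ge36$ with probability at least $1/3$.

Condition on such a sample and on the learner's output. Fix $x_0$ and a pair of partners. Let $S_+$ be the set of $v$ for which the output is robustly $+1$ at the first partner. Let $S_-$ be the set for which it is robustly $-1$ at the second. These sets are disjoint.

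For uniform $v$, the average of $1\{v_i>\frac12+\delta\}$ over $i\in I_z$ has mean $p$ and standard deviation at most $1/12$. The same holds for $1\{v_i<\frac12-\delta\}$. By the Cauchy–Schwarz inequality, the expected robustly correct fraction of the two pieces is at most

$$\frac{p\big(\operatorname{vol}S_++\operatorname{vol}S_-\big)+1/6}{2p}<\frac34 .$$

Summing over $z$, the expected error is at least $100\varepsilon/12>\varepsilon$. So the same holds for some $\iota$. ∎

## B Proof of Main Results in Section 5

*Proof of Theorem 4.* Put $Q=\lceil128/\varepsilon\rceil$ and $\eta=\varepsilon/(2000DQ)$, so that again $H\le CL$. Let

$$\mathcal F=\Big\{-1+\frac2Q\sum_{j=1}^Qg_j:\ g_1,\dots,g_Q\in\mathcal G_\eta\Big\}.$$

After enlarging the constants, this family satisfies the bounds of Theorem 1 on size, coordinates and cardinality.

Choose $f$ with $\mathcal E^\delta(f)\le\mathcal E^\delta_*+\varepsilon/8$. By clipping, we may assume that $|f|\le1$. For $t_j=-1+2j/Q$, the sets

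$$A_j=\{x:f\ge t_j\text{ on }\mathbb B(x)\},\qquad B_j=\{x:f<t_j\text{ on }\mathbb B(x)\}$$

are separated. Take $g_j$ from Theorem 1 for this pair, and let $g\in\mathcal F$ be the resulting sum. For all $x$ outside a set of volume at most $30Q\eta$, and all $x'\in\mathbb B(x)$,

$$\inf_{\mathbb B(x)}f-\frac2Q\le g(x')\le\sup_{\mathbb B(x)}f .$$

At such $x$, and for every $y\in[-1,1]$, the robust loss of $g$ exceeds that of $f$ by at most $8/Q$. All losses are at most $4$. Hence

$$\mathcal E^\delta(g)\le\mathcal E^\delta(f)+8/Q+120DQ\eta\le\mathcal E^\delta_*+\varepsilon/4 .$$

The remaining arguments of Section A.2 use only that the loss is bounded and that labels and predictions lie in $[-1,1]$. They apply here, with the last step now costing at most $4n^{-2}\le\varepsilon/2$.

For the lower bounds, the distributions of Section A.3 have labels $\pm1$ and $\mathcal E^\delta_*=0$. For them, $\mathcal E^\delta(f)\ge\mathcal R^\delta(\operatorname{sgn}f)$ for every $f$. So all three parts of Theorem 3 carry over. ∎
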